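# RESTRICTED BOLTZMANN MACHINES AS MEMORY STORES: THE EXACT LONG-TERM CAPACITY UNDER RANDOM GAUSSIAN CONNECTIONS

Claude

*Autonomous unpublished manuscript*

A randomly connected neural net has many metastable states, and these can serve as memories. We determine how many can be had in Whittle's antiphon when the number of processing nodes is proportional to the number $N$ of noisy sensory nodes. The connections are independent Gaussian variables, the sensory nodes follow an exponential family (Gaussian or bounded, for example) with a bound on mean square input, and the processing nodes are logistic. The net is then a restricted Boltzmann machine. Its capacity $C$, optimised over size ratio, connection strength and threshold, is given by a single-letter formula. Every rate below $C$ can be held for a time exponential in $N$. No rate above $C$ can be held for a time tending to infinity, however slowly, and however the memory states are chosen. The capacity is always positive and always below Shannon's. For Gaussian nodes it has a closed form, and the shortfall is less than half a nat.

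*AMS subject classifications.* 60K35, 82C32, 94A24.

*Key words and phrases.* Antiphon, restricted Boltzmann machine, metastability, spurious states, pseudo-likelihood, channel coding.

**1. Memory in an untrained net.** Neural nets have stable patterns that nobody put there. For an associative memory these are a defect. Whittle (1991) pointed out that for a *memory store*, which has only to remain where it is set despite its own noise, they are a resource. He asked how much information a randomly connected net can store in this way, if it uses only neuronal operations and its size is proportional to the number of its unreliable nodes.

His model is the *antiphon* [Whittle (1989)]. There are $M$ processing nodes ($\alpha$-nodes), with state $\xi\in\{0,1\}^M$, and $N$ sensory nodes ($\beta$-nodes). They are joined by an $M\times N$ matrix $A$ with rows $a^{(j)}$. At time $t$ the $\beta$-nodes receive the inputs $U=A'\xi(t)$ and return independent outputs $y_k$ with distributions $p(\cdot|u_k)$. Given the output vector $Y$, the $\alpha$-nodes fire independently, with

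$$P(\xi_j(t+1)=1\mid Y)=f(a^{(j)}\cdot Y-d). \tag{1}$$

Here $d$ is a threshold and $f$ a sigmoidal response.

Whittle evaluated the capacity when a fixed number $s$ of $\alpha$-nodes is excited. This requires $M$ to be exponential in $N$. For $M=O(N)$ he proposed taking $s$ of order $N/\log N$, and obtained a positive rate from the approximation $\log\binom Ms\sim s\log M$. In that regime, however, $\log\binom Ms=O(N\log\log N/\log N)$, so that the rate is zero. The case of linear size was thus left open.

We take $M=LN$, and let the $a_{jk}$ be independent normal variables of mean $0$ and variance $b/N$, where Whittle took 0–1 variables. The constants $L>0$, $b>0$ and $d$ are at the designer's disposal. The $\beta$-nodes follow a nondegenerate exponential family,

$$p(dy|u)=e^{uy-\psi(u)}p(dy|0),\qquad \psi''\text{ and }\psi'''\text{ bounded}. \tag{2}$$

This covers every such family with bounded output, in particular the usual binary stochastic neuron. It also covers the Gaussian node, for which $y$ is $u$ plus standard normal noise and $\psi(u)=u^2/2$.

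Except in Theorem 2, the response is logistic: $f(x)=e^x/(1+e^x)$. The net is then the Gibbs sampler of a restricted Boltzmann machine [Welling, Rosen-Zvi and Hinton (2005)]. Identify $\xi$ with the set $S$ of excited nodes, and write $U_S=\sum_{j\in S}a^{(j)}$ and $\Phi(U)=\sum_k\psi(u_k)$. The equilibrium distribution is

$$\pi(S)\propto\exp\{\Phi(U_S)-d|S|\}, \tag{3}$$

and (1) is the equilibrium distribution of $\xi$ given $Y$. For Gaussian nodes, (3) is a Hopfield model [Barra, Bernacchia, Santucci and Contucci (2012)].

Exponentially many robust memories can be had by designed wiring [Taylor (1968) and Chaudhuri and Fiete (2019)]. For random wiring, the closest work is that of Shafiei Kafraj, Krotov and Latham (2026), who study essentially the Gaussian antiphon with a step response. They find all $2^M$ patterns stable when $M$ is small compared with $N$, the noise being applied once, to the cue.

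There is also a large literature on the counting of metastable states. It includes the calculations of Bray and Moore (1980) and Gardner (1986), and the rigorous counts of critical points and local optima by Auffinger, Ben Arous and Černý (2013), Subag (2017), Dandi, Gamarnik and Zdeborová (2023) and McKenna and Wu (2026). Ben Arous and Jagannath (2024) and Sellke (2025) exhibit states of exponential lifetime in spin glasses at positive temperature. A capacity theorem needs, in addition, a matching upper bound over *all* sets which retain the dynamics, whatever their shape. We know of no earlier theorem of this kind for a random net at positive temperature.

**2. Retention and capacity.** A $\beta$-node can be made more reliable by driving it harder, so we fix $\rho>0$ and confine operation to

$$\Omega=\{S:|U_S|^2\le\rho N\}.$$

For Gaussian nodes $\rho$ is the signal-to-noise ratio.

Say that the net *holds $m$ memories for time $T$ with error $\varepsilon$* if there are disjoint domains $\mathscr D_1,\dots,\mathscr D_m\subset\Omega$ and states $S_i\in\mathscr D_i$ such that

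$$P\bigl(\xi(t)\in\mathscr D_i\text{ for all }t\le T\mid\xi(0)=S_i\bigr)\ge1-\varepsilon,\qquad i=1,\dots,m. \tag{4}$$

The domains may depend on $A$ in any way. "With high probability" will mean with probability tending to $1$ over the choice of $A$, as $N\to\infty$.

Given times $T_N$, call a rate $R$ attainable if, for some $L,b,d$ and some $\varepsilon_N\to0$, the net with high probability holds $e^{RN}$ memories for time $T_N$ with error $\varepsilon_N$. The *capacity* is the supremum of attainable rates, in nats per $\beta$-node.

Let $D(\cdot\|\cdot)$ denote relative entropy and $\mathcal N_\lambda$ the centred normal distribution of variance $\lambda$. For an input distribution $\nu$, put

$$v=\int u\psi'(u)\,d\nu,\qquad q=\int\psi'(u)^2\,d\nu,\qquad \chi=\int\psi''(u)\,d\nu .$$

Define

$$\Sigma(\nu,\lambda,z)=zv-\lambda z\chi-\tfrac12\lambda z^2q-D(\nu\|\mathcal N_\lambda), \tag{5}$$

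$$C(\rho)=\sup\Bigl\{\Sigma(\nu,\lambda,z):\ \int u^2d\nu\le\rho,\ \lambda>0,\ 0\le z\le1\Bigr\}. \tag{6}$$

Our main result, Theorem 3, is that under (2) and the logistic response the capacity equals $C(\rho)$ whenever $T_N\to\infty$ and $\log T_N=o(N)$.

The formula may be read as follows. If $s=\lambda N/b$ nodes are excited at random, the inputs $u_k$ have distribution $\mathcal N_\lambda$. To insist on $\nu$ instead is to select exceptional patterns, at a cost $D(\nu\|\mathcal N_\lambda)$. In such a pattern an excited node receives a mean input $bv/\lambda$, of which $b\chi$ is the echo of its own firing. The echo is of no use in the long run, because every node eventually misfires and must then be restored by the others. The first three terms of (5) measure how many rival nodes can be admitted before some of them are better supported than the excited ones.

**3. Attainable rates.** Fix a triple $(\nu,\lambda,z)$ admissible in (6), with $D=D(\nu\|\mathcal N_\lambda)$ finite. We may suppose that $\int u^2d\nu<\rho$ and that $d\nu/d\mathcal N_\lambda=e^g$, with $g$ bounded and Lipschitz. To arrange this, contract $\nu$ slightly towards the origin, truncate its density above and below, smooth it and renormalise. By dominated convergence these steps change $\Sigma$ arbitrarily little.

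Take margins $0<\gamma<1$ and $\omega\ge0$. The second is needed only for Theorem 2. Put

$$K=v/\lambda,\qquad \tau=K-\tfrac12\chi-\omega-2\gamma,\qquad \kappa=z\bigl(\tau-\tfrac12\chi-\tfrac12zq-\omega-2\gamma\bigr), \tag{7}$$

and suppose that

$$\Sigma':=\lambda\kappa-D=\Sigma(\nu,\lambda,z)-\lambda z(2\omega+4\gamma)>0.$$

Then $z$ and $\kappa$ are positive. We choose

$$L=e^{\kappa b},\qquad d=\tau b,\qquad s=\lambda N/b .$$

Throughout this section $b$ is chosen last, and large. Other constants do not depend on it, and $o(1)$ denotes a term which is arbitrarily small when $b$ and then $N$ are large. We ignore integer parts, which affect only such terms.

Give a set $F$ of $\alpha$-nodes the *mass* $b|F|/N$. If $F$ has mass $\mu$, the coordinates of $U_F$ are independent with distribution $\mathcal N_\mu$. The *distance* between two sets is the mass of their symmetric difference. Since $\sum_{i\le n}M^i/i!\le(bL)^ne^{N/b}$ and $\binom Ms\ge(M/s)^s$, we have

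$$\#\{\text{sets of mass at most }\mu\}\le e^{N(\kappa\mu+o(1))},\qquad \binom Ms\ge e^{N\lambda\kappa},\qquad 2^s=e^{o(1)N}, \tag{8}$$

uniformly for bounded $\mu$.

Call a set $S$ of size $s$ *$\varepsilon$-typical* if the empirical distribution of the coordinates $u_k$ of $U_S$ is within $\varepsilon$ of $\nu$ in the quadratic Wasserstein metric. If $c$ is the Lipschitz constant of $g$, this implies

$$\Bigl|\sum_kg(u_k)-ND\Bigr|\le c\varepsilon N. \tag{9}$$

Since $E\exp\sum_kg(u_k)=1$, a given set is $\varepsilon$-typical with probability at most $e^{-N(D-c\varepsilon)}$.

The first lemma shows that the expected number of typical sets is essentially realised. It uses a truncated second moment, as Venkataramanan and Tatikonda (2017) did for sparse regression codes, followed by concentration in the manner of Frieze (1990).

LEMMA 1. *For each $\varepsilon>0$ and all large $b$, there are with high probability at least $e^{N(\Sigma'-\varepsilon)}$ $\varepsilon$-typical sets.*

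PROOF. Fix $S$, and let $P^*$ be the law of $A$ tilted by the density $\exp\sum_kg(u_k)$. Under $P^*$ the columns of $A$ are independent and each $u_k$ has distribution $\nu$. For $J\subset S$ with $|J|=\theta s$, each coordinate of $U_J$ has density $e^{g_\theta}$ with respect to $\mathcal N_{\theta\lambda}$, where

$$g_\theta(u)=\log\int e^{g(u+x)}\mathcal N_{(1-\theta)\lambda}(dx).$$

We use the following consequence of the logarithmic Sobolev inequality [Gross (1975)]. For a bivariate normal pair with squared correlation $\theta$, passage from one variable to the other multiplies relative entropy, taken from the normal marginal, by at most $\theta$. Hence $E^*g_\theta(U_{J,k})\le\theta D$.

Call $S$ *balanced* if it is $\varepsilon$-typical and

$$\sum_kg_\theta(U_{J,k})\le N(\theta D+\varepsilon)\qquad\text{for every }J\subset S,\quad\theta=|J|/s .$$

The $g_\theta$ are uniformly bounded. By Hoeffding's inequality, (8) and the law of large numbers, $P^*(S\text{ is balanced})\to1$. If $Z$ is the number of balanced sets, (9) then gives $EZ\ge\frac12e^{N(\Sigma'-c\varepsilon)}$.

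Now condition on the rows belonging to a balanced $S$, and let $S'\cap S=J$. By (9) and Markov's inequality, $S'$ is $\varepsilon$-typical with conditional probability at most

$$e^{-N(D-c\varepsilon)}\exp\sum_kg_\theta(U_{J,k})\le e^{-N[(1-\theta)D-(c+1)\varepsilon]}.$$

By (8), at most $e^{N[(1-\theta)\lambda\kappa+o(1)]}$ sets $S'$ have an overlap of this size. Since $\Sigma'>0$, we obtain $EZ^2\le e^{N[\Sigma'+(c+2)\varepsilon]}EZ$. The Paley–Zygmund inequality yields

$$P(Z\ge\tfrac12EZ)\ge e^{-c'\varepsilon N},\qquad c'=2c+3 .$$

For a standard normal vector and any measurable set $\mathcal A$, the probability of lying farther than $x$ from $\mathcal A$ is at most $e^{-x^2/4}/P(\mathcal A)$ [Ledoux (2001)]. So with high probability there is a matrix $\tilde A$, for which $Z\ge\frac12EZ$, whose squared Frobenius distance from $A$ is at most $8c'\varepsilon b$. For every $S$ of size $s$ we then have $|U_S-\tilde U_S|^2\le8c'\lambda\varepsilon N$. Sets which are $\varepsilon$-typical for $\tilde A$ are therefore $(\varepsilon+\sqrt{8c'\lambda\varepsilon})$-typical for $A$. As $\varepsilon$ was arbitrary, the lemma follows. □

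Given $\eta,\delta>0$, call $S$ a *centre* if the following two conditions hold for every $\mu\le\eta$. First, each $S'$ at distance $\mu$ from $S$ satisfies

$$S'\in\Omega,\qquad |U_{S'}-U_S|^2\le(1+\gamma)\mu N. \tag{10}$$

Second, summing over these $S'$,

$$\sum_{S'}\bigl[\pi(S')/\pi(S)\bigr]^z\le e^{-N[z(\gamma+\omega)\mu-\delta]}. \tag{11}$$

We show that most typical sets are centres by transfer from a planted model, as in Achlioptas and Coja-Oghlan (2008).

LEMMA 2. *For each sufficiently small $\eta$, each $\delta>0$ and all large $b$, there are with high probability at least $e^{N(\Sigma'-\delta)}$ centres.*

PROOF. Fix $S$ and condition on an $\varepsilon$-typical value $U$ of $U_S$. Let $W$ be the vector with coordinates $\psi'(u_k)$. Then $W\cdot U/N$, $|W|^2/N$ and $N^{-1}\sum_k\psi''(u_k)$ are within $O(\varepsilon)$ of $\lambda K$, $q$ and $\chi$.

Write $S'=(S\setminus J)\cup F$, where $J\subset S$ has mass $\mu_1$, the set $F$ lies outside $S$ and has mass $\mu_2$, and $\mu=\mu_1+\mu_2\le\eta$. With $V=U_F-U_J$,

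$$\log\frac{\pi(S')}{\pi(S)}=W\cdot U_F-W\cdot U_J+\Gamma(V)+\tau N(\mu_1-\mu_2), \tag{12}$$

where $\Gamma(V)=\Phi(U+V)-\Phi(U)-W\cdot V$. We bound the three random terms.

(a) Conditionally,

$$V=(\mu-\mu_1^2/\lambda)^{1/2}G-(\mu_1/\lambda)U,$$

with $G$ a standard normal vector. When $|G|^2\le2N$ we have $|V-\sqrt\mu\,G|=O(\mu\sqrt N)$. Since $|\nabla\Gamma(V)|=O(|V|)$, replacing $V$ by $\sqrt\mu\,G$ then changes both $|V|^2$ and $\Gamma(V)$ by $O(\mu^{3/2}N)$.

Now $\Gamma(\sqrt\mu\,G)/\mu$ is a sum of $N$ independent nonnegative terms. The $k$th is $O(G_k^2)$ and has mean $\frac12\psi''(u_k)+O(\sqrt\mu)$. For small $\eta$ and $\varepsilon$, Bernstein's inequality therefore gives

$$|V|^2\le(1+\gamma)\mu N,\qquad\Gamma(V)\le(\tfrac12\chi+\gamma)\mu N,$$

except with probability $e^{-c_0N}$, where $c_0>0$ depends only on $\gamma$ and $\psi$. If $\kappa\eta<c_0/2$, then by (8) these bounds hold for all $S'$ together, except with probability $e^{-c_0N/3}$. They imply (10) for small $\eta$ and $\varepsilon$, because $\int u^2d\nu<\rho$.

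(b) The variable $W\cdot U_J$ is conditionally normal, with mean $N(K\mu_1+O(\varepsilon))$ and variance $O(N)$. There are only $2^s$ choices of $J$. For small $\varepsilon$, all of them satisfy

$$W\cdot U_J\ge N(K\mu_1-\delta/3),$$

except with exponentially small probability.

(c) The conditional mean of $e^{zW\cdot U_F}$ is $\exp(\frac12z^2\mu_2|W|^2)$. By (8) and Markov's inequality, for small $\varepsilon$,

$$\sum_{F\text{ of mass }\mu_2}e^{zW\cdot U_F}\le\exp\{N[\mu_2(\kappa+\tfrac12z^2q)+\delta/3]\}$$

for every $\mu_2\le\eta$, except with probability $e^{-\delta N/6}$.

Insert these bounds in (12). The part of the sum in (11) with given $\mu_1,\mu_2$ is at most

$$2^s\exp\Bigl\{N\Bigl[z\mu_1\bigl(\tau-K+\tfrac12\chi+\gamma\bigr)+\mu_2\bigl(\kappa+\tfrac12z^2q-z\tau+\tfrac12z\chi+z\gamma\bigr)+\tfrac23\delta\Bigr]\Bigr\}.$$

By (7), the coefficients of $\mu_1$ and $\mu_2$ both equal $-z(\gamma+\omega)$. This proves (11).

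Thus an $\varepsilon$-typical set fails to be a centre with conditional probability at most $e^{-c_1N}$, where $c_1>0$ does not depend on $\varepsilon$ or $b$. The expected number of such failures is at most $\exp\{N[\Sigma'+c\varepsilon-c_1+o(1)]\}$. Take $\varepsilon<\delta$ with $(c+2)\varepsilon<c_1$. The failures are then with high probability a vanishing fraction of the sets supplied by Lemma 1. □

THEOREM 1. *Assume (2) and the logistic response. For every $R<C(\rho)$ there are $L,b,d$ and $c>0$ such that, with high probability, the net holds $e^{RN}$ memories for time $e^{cN}$ with error $e^{-cN}$.*

PROOF. We may take $R>0$. All nodes are updated at once, so we must first show that the state cannot leap the barrier (11).

Let $S$ be a centre, and let the present state $S''$ be within distance $r\le\eta$ of it. Suppose that the next state is farther than $\eta$ from $S$. Then there is a set $S'=(S\setminus J)\cup F$, at distance exactly $\eta$, such that all of $F$ fires and none of $J$ does. Put $V=U_{S'}-U_S$ and $\bar\chi=\sup\psi''$. Since

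$$f(x)\le e^x,\qquad1-f(x)\le e^{-x}, \tag{13}$$

the probability of this event for given $S'$ is at most

$$Ee^{Y\cdot V-d(|F|-|J|)}=e^{\Phi(U_{S''}+V)-\Phi(U_{S''})-d(|F|-|J|)}\le\frac{\pi(S')}{\pi(S)}\,e^{\bar\chi|V|\,|U_{S''}-U_S|}.$$

A probability is at most its own $z$th power. Summing over $S'$ and using (10) and (11), we find that the probability of a leap is at most

$$\exp\bigl\{-N\bigl[z(\gamma+\omega)\eta-\delta-z\bar\chi(1+\gamma)\sqrt{r\eta}\,\bigr]\bigr\}. \tag{14}$$

Now take $\omega=0$, and choose the triple and $\gamma$ so that $\Sigma'>R$. Fix $\eta$ as in Lemma 2. Choose $0<r<\eta$ so small that

$$4\bar\chi\sqrt{r\eta}\le\gamma\eta,\qquad \Sigma'-(2\kappa+1)r>R,$$

and put $\delta=z\gamma r/4$. Then (14) is at most $e^{-\delta N}$.

Consider the shell of states whose distance from $S$ lies in $(r,\eta]$. By (11), the sum of $[\pi(S')/\pi(S)]^z$ over the shell is at most $Me^{-3\delta N}\le e^{-\delta N}$. Each ratio is thus less than $1$, and the same bound holds with $z$ replaced by $1$. Since $\pi$ is invariant,

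$$P(\xi(t)=S'\mid\xi(0)=S)\le\pi(S')/\pi(S)\qquad\text{for all }t.$$

To leave the ball of radius $r$ about $S$, the state must either enter the shell or leap it. The probability that it leaves by time $T$ is therefore at most $2Te^{-\delta N}$.

By (8), each such ball meets at most $e^{N(2\kappa r+o(1))}$ others. Greedy selection among the centres gives at least $e^{RN}$ disjoint balls, all contained in $\Omega$. Take $c=\delta/3$. □

Invariance of $\pi$ was used only for the shell. With a wider margin no shell is needed, and we obtain a bound for Whittle's hard threshold.

THEOREM 2. *Assume (2), and let $f(x)$ be $1$ for $x\ge0$ and $0$ otherwise. The conclusion of Theorem 1 holds for every*

$$R<\sup\{\Sigma(\nu,\lambda,z)-2\bar\chi\lambda z\},$$

*the supremum being over the triples in (6).*

PROOF. The step response satisfies (13), and hence (14). Take $R>0$ and $\omega=\bar\chi(1+\gamma)$, and choose the triple and $\gamma$ so that $\Sigma'>R$. Take $r=\eta$ and $\delta=z\gamma\eta/2$. By (14), the ball of radius $\eta$ about a centre is left with probability at most $e^{-\delta N}$ at each step. For small $\eta$ we can select $e^{RN}$ disjoint balls as before. □

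**4. The limit to storage.** We return to the logistic response. The parameters $L,b,d$ are now arbitrary and fixed, and order symbols refer to $N\to\infty$.

Let $h_j(\xi)$ be the log-odds under $\pi$ that $\xi_j=1$, given the other coordinates. The *pseudo-likelihood* [Besag (1975)] of a state is

$$\Psi(\xi)=\prod_jf(h_j)^{\xi_j}\,[1-f(h_j)]^{1-\xi_j}.$$

This is the probability that $\xi$ survives unchanged a sweep in which the nodes are redrawn one at a time. Its sum over states is therefore the trace of a transition matrix. The use of a trace to count metastable states appears in Biroli and Kurchan (2001). We show that a single sweep suffices for an upper bound, because every retentive domain contributes at least $e^{-o(N)}$.

An $LN\times N$ matrix of independent copies of a centred variable with finite fourth moment has expected operator norm $O(\sqrt N)$ [Latała (2005)]. From this and the concentration of Gaussian measure, there is a constant $c$ such that, with high probability,

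$$\|A\|\le c,\qquad\max_{j,k}|a_{jk}|\le N^{-1/4},\qquad\|(a_{jk}^2-b/N)\|\le N^{-1/4}. \tag{15}$$

Under (15), Taylor expansion about $U=A'\xi$ gives

$$h_j(\xi)=a^{(j)}\cdot W+(\tfrac12-\xi_j)\sum_ka_{jk}^2\psi''(u_k)-d+o(1), \tag{16}$$

uniformly in $j$ and $\xi$, where again $W=(\psi'(u_k))$. Also $\sum_jh_j(\xi)^2=O(N)$ and $|\log\pi(\xi)|=O(N)$, uniformly in $\xi$.

LEMMA 3. *Assume (15), and let $T_N\to\infty$ and $\varepsilon_N\to0$. Uniformly over domains $\mathscr D$ which satisfy (4) with $T=T_N$ and $\varepsilon=\varepsilon_N$,*

$$\sum_{\xi\in\mathscr D}\Psi(\xi)\ge e^{-o(N)}.$$

PROOF. We begin by choosing a time at which little entropy is being produced [compare Liu, Mohanty, Raghavendra, Rajaraman and Wu (2024)]. Let $Q_t$ be the law of $\xi(t)$, and let $Y$ be the output which $\xi(t)$ evokes. Put

$$\mathcal E_t=E\,D\bigl(Q_t(\cdot|Y)\,\|\,\pi(\cdot|Y)\bigr).$$

The chain rule and the data-processing inequality give $D(Q_{t+1}\|\pi)\le D(Q_t\|\pi)-\mathcal E_t$. Since $D(Q_0\|\pi)=O(N)$, some $t<T_N$ has $\mathcal E_t=O(N/T_N)$. Write $\xi=\xi(t)$ for this $t$. We claim that its entropy satisfies

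$$H(\xi)+E\log\Psi(\xi)\ge-o(N). \tag{17}$$

Let $j_1,\dots,j_M$ be an independent, uniformly random ordering of the $\alpha$-nodes. Let $\mathcal F_i$ be generated by the ordering and by the $\xi_{j_l}$ with $l>i$. Then $H(\xi)=\sum_iH_i$, where $H_i=H(\xi_{j_i}|\mathcal F_i)$. By symmetry, and because conditioning reduces entropy, $H_i$ is nondecreasing in $i$.

Since $\pi(\cdot|Y)$ is a product measure, $\mathcal E_t$ is likewise a sum of $M$ nonnegative terms. The $i$th is the mean relative entropy between the law of $\xi_{j_i}$ given $(\mathcal F_i,Y)$ and its law under (1). Put $n=\lceil N/\sqrt{T_N}\rceil$, so that $n=o(N)$. For some $i\le n$ the $i$th term is $o(1)$. Fix this $i$, and write $j=j_i$, $\mathcal F=\mathcal F_i$ and $x=a^{(j)}\cdot Y-d$. By Pinsker's inequality,

$$E\,\bigl|P(\xi_j=1|\mathcal F,Y)-f(x)\bigr|=o(1). \tag{18}$$

Let $h=h_j(\xi)$, and let $\tilde h$ be the value of $h_j$ when $\xi_{j_1},\dots,\xi_{j_{i-1}}$ are set to zero. Then $\tilde h$ is $\mathcal F$-measurable. This alteration changes $U$ by a vector $V$ with $|V|^2=O(n)$. Given $\xi$ and $j_1,\dots,j_{i-1}$, the index $j$ is uniform on at least $M/2$ values. Averaged over $j$, the squared change in the first term of (16) is $O(\|A\|^2|V|^2/M)$, and the absolute change in the second is $O(\|A\|^2\sum_k|V_k|/M)$. Both are $o(1)$. Thus

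$$E|h-\tilde h|=o(1),\qquad E\tilde h^2=O(1). \tag{19}$$

We now remove $Y$ from (18). Put $w=(1+e^x)/(1+e^h)$, and define $\tilde w$ similarly from $\tilde h$. By (2), $E(e^x|\xi,j)=e^h$ when $\xi_j=0$. Considering the two values of $\xi_j$, we obtain the identity

$$E\bigl[(\xi_j-f(x))\,w\mid\xi,j\bigr]=\xi_j-f(h). \tag{20}$$

Also $w\le1+e^{x-h}$, and $E(e^{2(x-h)}|\xi,j)=\exp O(|a^{(j)}|^2)$, so that $Ew^2=O(1)$. For any constant $B$ it follows that

$$E|w-\min(B,\tilde w)|\le Ew^2/B+B\,E|h-\tilde h|.$$

The variable $\min(B,\tilde w)$ is bounded and is determined by $(\mathcal F,Y)$. Hence (18)–(20) give, for every $\mathcal F$-measurable $\zeta$ with $|\zeta|\le1$,

$$\bigl|E\,\zeta\,(\xi_j-f(\tilde h))\bigr|\le O(1/B)+B\,o(1).$$

Let $B\to\infty$ slowly. We conclude that $\hat p=P(\xi_j=1|\mathcal F)$ satisfies $E|\hat p-f(\tilde h)|=o(1)$.

Let $H_2$ be the binary entropy function, so that $H_2(f(h))=\log(1+e^h)-hf(h)$. By (19) and the Cauchy–Schwarz inequality,

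$$\begin{aligned}-M^{-1}E\log\Psi(\xi)&=E[\log(1+e^h)-\xi_jh]=E[\log(1+e^{\tilde h})-\hat p\tilde h]+o(1)\\&=EH_2(f(\tilde h))+o(1)=EH_2(\hat p)+o(1)=H_i+o(1).\end{aligned}$$

Since $H(\xi)\ge(M-n)H_i$, this proves (17).

Finally, apply Jensen's inequality separately on $\mathscr D$ and on its complement. As $\Psi\le1$ and $Q_t(\mathscr D)\ge1-\varepsilon_N$,

$$H(\xi)+E\log\Psi(\xi)\le\log2+Q_t(\mathscr D)\log\sum_{\xi\in\mathscr D}\Psi(\xi)+\varepsilon_NM\log2 .$$

With (17), this gives the assertion. □

It remains to bound the total pseudo-likelihood. The three parameters of the net disappear from the bound, and this is what allows a converse for all of them at once.

LEMMA 4. *For any $L,b,d$, with high probability,*

$$\sum_{S\in\Omega}\Psi(S)\le e^{N[C(\rho)+o(1)]}.$$

PROOF. Let $v,q,\chi$ now refer to the empirical distribution of the coordinates of $U=U_S$. They are bounded on $\Omega$. Define $\tilde\Psi$ as $\Psi$, but with $h_j$ replaced by

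$$a^{(j)}\cdot W+(\tfrac12-\xi_j)b\chi-d.$$

By (15) and (16), the absolute changes in the $h_j$ sum to $o(N)$. So $|\log\Psi-\log\tilde\Psi|=o(N)$ uniformly, and it suffices to bound the expectation of $\sum_\Omega\tilde\Psi$.

Fix $S$ of size $s\ge1$, put $\lambda=sb/N$, and condition on a value of $U$ with $|U|^2\le\rho N$. Write $K=v/\lambda$. Let the $G_j$ be independent with distribution $\mathcal N_{bq}$, and let $\bar G$ be their mean over $j\in S$. The variables $a^{(j)}\cdot W$ are jointly distributed as $G_j$ for $j\notin S$, and as $bK+G_j-\bar G$ for $j\in S$. Put $\varphi(x)=f(x+\frac12b\chi-d)$ and $p=E\varphi(G_1)$. Then

$$E[\tilde\Psi(S)|U]=(1-p)^{M-s}\,E\prod_{j\in S}\varphi\bigl(b(K-\chi)+G_j-\bar G\bigr). \tag{21}$$

Let $z$ be the point of $[0,1]$ nearest to $(K-\chi)/q$; note that $q>0$ almost surely. The function $\varphi$ increases, and $\varphi(x+x')\le e^{x'}\varphi(x)$ for $x'\ge0$. The product in (21) is therefore at most

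$$e^{N\lambda(K-\chi-q)_+}\prod_{j\in S}\varphi(bzq+G_j-\bar G).$$

Moreover, $\bar G$ is independent of the differences $G_j-\bar G$. Thus

$$p^s=E\prod_{j\in S}\varphi(G_j)\ge P(\bar G\ge bzq)\;E\prod_{j\in S}\varphi(bzq+G_j-\bar G).$$

The normal tail probability here is at least a constant multiple of $N^{-1/2}e^{-N\lambda z^2q/2}$. In each of the cases $z=0$, $0<z<1$ and $z=1$,

$$(K-\chi-q)_++\tfrac12z^2q=z(K-\chi)-\tfrac12z^2q .$$

Since $\binom Msp^s(1-p)^{M-s}\le1$, we obtain

$$\binom MsE[\tilde\Psi(S)|U]\le O(\sqrt N)\max_{0\le z\le1}\exp\sum_k\ell_z(u_k), \tag{22}$$

where $\ell_z(u)=zu\psi'(u)-\lambda z\psi''(u)-\frac12\lambda z^2\psi'(u)^2$. Restricting $z$ to multiples of $1/N$ costs only a bounded factor, because $\lambda\le Lb$.

For fixed $z$ we use an argument of Csiszár (1984). Let $Q$ be the law of $U$, restricted to $|U|^2\le\rho N$, tilted by $\exp\sum_k\ell_z(u_k)$ and normalised. Its common one-dimensional marginal $\nu$ has $\int u^2d\nu\le\rho$. Relative entropy from a product measure is superadditive, so

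$$\log E\Bigl[e^{\sum_k\ell_z(u_k)};\,|U|^2\le\rho N\Bigr]=N\!\int\ell_z\,d\nu-D(Q\|\mathcal N_\lambda^{\otimes N})\le N\Sigma(\nu,\lambda,z)\le NC(\rho).$$

Sum over the $N+1$ values of $z$ and the $M$ values of $s$. The empty set contributes at most $1$, and $C(\rho)\ge0$. Hence $E\sum_\Omega\tilde\Psi=O(N^{5/2})e^{NC(\rho)}$, and Markov's inequality completes the proof. □

THEOREM 3. *Consider the antiphon of linear size with independent Gaussian connections, $\beta$-nodes satisfying (2), logistic $\alpha$-nodes and input bound $\rho$.*

(i) *Let $L,b,d$ be arbitrary, and let $T_N\to\infty$, $\varepsilon_N\to0$ and $R>C(\rho)$. With high probability the net does not hold $e^{RN}$ memories for time $T_N$ with error $\varepsilon_N$.*

(ii) *If $T_N\to\infty$ and $\log T_N=o(N)$, the capacity is exactly $C(\rho)$.*

PROOF. If there are $m$ disjoint domains in $\Omega$, Lemmas 3 and 4 give $me^{-o(N)}\le e^{N[C(\rho)+o(1)]}$. This proves (i), and (ii) follows from (i) and Theorem 1. □

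There is thus no trade between rate and lifetime over this whole range. Retention for $\log\log N$ steps costs as much capacity as retention for $e^{\sqrt N}$ steps.

The same capacity is obtained under Glauber dynamics, in which a uniformly chosen $\alpha$-node is redrawn from its conditional distribution under $\pi$, with $M$ updates to the unit of time. The shell in Theorem 1 then cannot be leapt at all. For the converse, convexity shows that each update lowers $D(Q\|\pi)$ by at least

$$M^{-1}\Bigl[-E\log\Psi(\xi)-\sum_jH(\xi_j|\xi_l,\ l\ne j)\Bigr]\ge M^{-1}\bigl[-E\log\Psi(\xi)-H(\xi)\bigr],$$

so that (17) again holds at some time. For Gaussian nodes this is the thermodynamic Hopfield net with $M$ units of 0–1 type and $N$ Gaussian patterns.

**5. Comparison with efficient inference.** Let $i(u,y)$ denote mutual information, and let $C^E(\rho)$ be its supremum subject to $Eu^2\le\rho$. This is the Shannon capacity of a $\beta$-node. It is the storage rate which could be reached by decoding and re-encoding an unrestricted code at every step.

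THEOREM 4. *Under (2), $0<C(\rho)<C^E(\rho)$ for every $\rho>0$. For Gaussian nodes,*

$$C(\rho)=\tfrac12\log K_\rho+1+\rho-K_\rho,\qquad K_\rho=\tfrac12+\sqrt{\rho^2+2\rho+\tfrac14}, \tag{23}$$

*and $C^E(\rho)-C(\rho)<\frac12$.*

PROOF. Fix $0<\lambda<\rho$ and put $g=u\psi'-\lambda\psi''$. Under $\mathcal N_\lambda$, integration by parts gives $Eg=0$ and $Eg^2=\lambda E(\psi')^2+\lambda^2E(\psi'')^2$. The distribution $\nu\propto e^{zg}\mathcal N_\lambda$ is admissible for small $z>0$, and then

$$\Sigma=\log Ee^{zg}-\tfrac12\lambda z^2q=\tfrac12\lambda^2z^2E(\psi'')^2+O(z^3)>0 .$$

Next take any admissible triple. A lower bound for $i(u,y)$ is obtained by replacing the distribution of $u$ given $y$ by the normal distribution of mean $\lambda zy$ and variance $\lambda$. Since $Euy=v$ and $Ey^2=q+\chi$, this gives

$$i(u,y)\ge zv-\tfrac12\lambda z^2(q+\chi)-D(\nu\|\mathcal N_\lambda)\ge\Sigma+\tfrac12\lambda z\chi .$$

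It is enough to show that $\lambda z\chi$ is bounded away from zero when $\Sigma\ge\frac12C(\rho)$. The factor $\chi$ is so bounded, since $\psi''$ is positive and continuous and $Eu^2\le\rho$. From $\Sigma\le zv-D(\nu\|\mathcal N_\lambda)$ and the boundedness of $v$, we see that $z$ and $v$ are bounded away from zero and that the relative entropy is bounded. The last fact forces $Eu^2=O(\lambda)$, and hence $v=O(\sqrt\lambda)$. So $\lambda$ too is bounded away from zero.

For Gaussian nodes, $\chi=1$ and $v=q=Eu^2$, and for given $q$ the best $\nu$ is $\mathcal N_q$. With $K=q/\lambda$ and $x=zq\in[0,\rho]$,

$$\Sigma=\frac{x(K-1)-\frac12x^2}{K}-\tfrac12(K-1-\log K).$$

For $K\le1$ this is not positive. For $1\le K\le1+\rho$ the best $x$ is $K-1$, giving the increasing function $\frac12(\log K-1+1/K)$. For $K\ge1+\rho$ the best $x$ is $\rho$, and the derivative in $K$ has the sign of $\rho(2+\rho)-K(K-1)$. The maximum is therefore at $K_\rho$, which yields (23).

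Finally, $C^E(\rho)=\frac12\log(1+\rho)$. The choice $z=1$, $q=\rho$, $K=1+\rho$ gives $\Sigma=C^E(\rho)-\frac12\lambda$, with $\lambda=\rho/(1+\rho)<1$. □

For Gaussian nodes, (23) shows that $C(\rho)\sim\frac12\rho^2$ as $\rho\to0$, and that the shortfall from $C^E$ tends to $\frac12$ as $\rho\to\infty$. The last choice in the proof, inserted in Theorem 2, shows that a hard threshold loses less than $\frac52$ nats at any signal-to-noise ratio.

The selection of exceptional patterns matters greatly. When unselected superpositions of equal power are used for communication, the iterated threshold decoder of Joseph and Barron (2014) reaches the rate $\rho/[2(1+\rho)]$, which never exceeds $\frac12$. At $\rho=15$ that rate is $0.47$, whereas $C=0.92$ and $C^E=1.39$.

Three limitations should be recorded. The net has $O(N)$ nodes, but of order $N^2$ arcs. The memory states are shown to exist, but no efficient way of finding them is given. And the exact evaluation relies on Gaussian connections and the logistic response. The corresponding capacities for sparse 0–1 connections and for the hard threshold remain to be determined.
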